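# Principal Components under Gaussian Measurement Error: Expansions to All Orders and the Distance to the Nearest Tie

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider principal component analysis of a fixed data matrix whose samples carry independent Gaussian errors with covariance $\sigma^2\Sigma$. Hellton & Thoresen (2014) expanded the bias and variance of eigenvalues, loadings and scores to order $\sigma^2$. For any component before the last with a simple eigenvalue, we expand all joint moments to every order, with an explicit remainder valid for every $\sigma$, $\Sigma$ and dimension. Let $d$ be the Mahalanobis distance from the data to the nearest matrix in which this eigenvalue is tied. For fixed data and any $r<d$, a suitable truncation has error $O(e^{-r^2/2\sigma^2})$ as $\sigma\to0$. If $\Sigma$ is positive definite and the nearest tie is unique, the bias series of the eigenvalue, loadings and scores diverge at exactly the corresponding rate. The main step is deterministic: over a convex set of errors invariant under orthogonal transformations of the samples, the perturbation series converges whenever no real error in the set produces a tie.

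Key words: asymptotic expansion, eigenvalues, eigenvectors, measurement error, optimal truncation, perturbation theory, principal component analysis

## 1. Introduction

Principal component analysis (PCA) is often the first step in analysing gene expression arrays, spectra and other data with many variables. Its loadings are used to interpret the variables, and its scores are passed on to plots and regressions. Such data are measured with error, and the analysis is usually run without correction.

The effect of the error has commonly been assessed by low-order perturbation theory (Stewart, 1990; Faber *et al.*, 1995; Nadler, 2008). Hellton & Thoresen (2014) conditioned on the true data and allowed a general error covariance $\sigma^2\Sigma$. Their main theorems give the bias and variance of eigenvalues, loadings and scores up to an $O(\sigma^3)$ term whose dependence on the data and dimension is unspecified.

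For homogeneous Gaussian error, Koltchinskii & Xia (2016) bounded the bias and fluctuations of singular vectors, and Xia (2021) obtained series of arbitrary order and higher-order bias corrections for low-rank data. Limit distributions in low-rank models were derived by Bao *et al.* (2021) and Agterberg *et al.* (2022). Liu *et al.* (2026) bounded the bias caused by heterogeneous error.

The accuracy of high-order expansions depends on where the perturbation series converges. Kato (1995, Theorem II.3.9) requires the perturbation to be smaller than half the spectral gap, and Wahl (2019) gave a weighted version with remainders of every order. Both conditions are only sufficient. Li *et al.* (2026) described the radius of null-space series through complex eigenvalue collisions, and noted that averaging over Gaussian error needs a separate argument.

In this paper, we show that for orthogonally invariant convex sets of errors, complex collisions never occur before real ones. This leads to a finite-sample remainder of every order, for data of any rank and any $\Sigma$. The resulting exponential accuracy is governed by the Mahalanobis distance to the nearest tie, and the exponent is at least twice the one given by the half-gap condition on singular values. For positive definite $\Sigma$ and almost every data matrix, we prove a matching lower bound for the biases.

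## 2. Principal component analysis

Let $X$ be a fixed real $p\times n$ matrix with the samples as columns. We observe

$$W=X+\sigma U,$$

where the columns of $U$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma\ne0$. The operator and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$, and the Euclidean norm by $|\cdot|$.

Let $s_1\ge\dots\ge s_n$ be the square roots of the eigenvalues of $W^TW$, and set $s_0=\infty$. Fix $i<n$. Write $s=s_i$, with unit left and right singular vectors $v$ and $y$. The $i$th component has eigenvalue $\lambda=s^2/n$, loadings $v$ and scores $Z=W^Tv=sy$. Its gap is

$$\delta(W)=\min(s_{i-1}-s_i,\ s_i-s_{i+1}).$$

We call $W$ a *tie* if $\delta(W)=0$, and assume that $X$ is not a tie. Signs of singular vectors are carried continuously along the segment from $X$ to $W$. If the segment contains a tie, any measurable choice of singular vectors is allowed.

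For real matrices, define

$$\mathcal B=\{E:\|E\|\le1\},\qquad \mathcal E=\{\Sigma^{1/2}G:\|G\|_F\le1\},$$

$$d=\inf\{r:X+r\mathcal E\text{ contains a tie}\},\qquad \delta_r=\min_{X+r\mathcal E}\delta .$$

Thus $d$ is the Mahalanobis distance to the nearest tie, and $\delta_r>0$ for $r<d$. The inequality $\sum_j\{s_j(X+E)-s_j(X)\}^2\le\|E\|_F^2$ of Mirsky (1960) gives

$$\delta_r\ge\delta(X)-r\sqrt{2\|\Sigma\|},\qquad d\ge\delta(X)/\sqrt{2\|\Sigma\|}. \tag{1}$$

### 2.1. Perturbation problem

A nonempty set $K$ of real $p\times n$ matrices is called *invariant* if it is compact and convex, and $KO=K$ for every orthogonal $n\times n$ matrix $O$. Examples are $\mathcal B$, $\mathcal E$ and sums of their multiples.

**Theorem 1 (Convergence).** *Let $K$ be invariant, and suppose that $X+K$ contains no tie. Put*

$$b=\max_{E\in K}\|E\|,\qquad \gamma=\min_{X+K}\delta,\qquad \kappa=2+8b/\gamma .$$

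*For every $E\in K$, the functions $s,v,y$ of $X+zE$ extend holomorphically to a neighbourhood of the disc $|z|\le1$. On this disc, $s^2$ is a simple eigenvalue of $(X+zE)^T(X+zE)$, and*

$$|s-s(X)|\le\kappa b,\qquad |v|\le\kappa,\qquad |y|\le\kappa. \tag{2}$$

Appendix A contains the proof. The absence of ties is clearly necessary for this conclusion. For $K=r\mathcal E$, the theorem covers every $r<d$, whereas the half-gap condition $\|E\|<\delta(X)/2$ covers only $r<\delta(X)/(2\|\Sigma\|^{1/2})$.

Invariance cannot be dropped. If $X=\operatorname{diag}(2,1)$ and $E=e_1e_2^T$, then $s_1(X+zE)=(\sqrt{9+z^2}+\sqrt{1+z^2})/2$. There is no tie for real $z$, but the series has radius one.

Now let $f$ be a polynomial in $s$ and the coordinates of $v$ and $y$, of degree $\ell$ in $s$. The expectations of such polynomials include all joint moments of the eigenvalue, loadings and scores. Regard $f$ as a function of $W$, and let $f_j$ be the homogeneous term of degree $j$ in its Taylor series at $X$. Set

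$$c_j(f)=\mathbb Ef_{2j}(U)=\frac{\mathcal L^jf(X)}{j!},\qquad \mathcal L=\frac12\sum_{t=1}^n\sum_{a,a'=1}^p\Sigma_{aa'}\frac{\partial^2}{\partial W_{at}\,\partial W_{a't}} .$$

The error after $k$ terms is

$$\mathrm{err}_k(\sigma)=\Big|\mathbb Ef(X+\sigma U)-\sum_{j<k}c_j(f)\,\sigma^{2j}\Big| .$$

**Theorem 2 (Moments of eigenvalues, loadings and scores).**

*(a) Let $K_0$ be invariant with $\mathbb P(U\in K_0)\ge1/2$. Let $\tau,r>0$ be such that $X+K$ contains no tie, where $K=\tau K_0+r\mathcal E$. Let $M$ be the maximum of $|f|$ over complex arguments satisfying (2). For all $\sigma>0$ and all integers $k\ge\max(1,\ell/2)$,*

$$\mathrm{err}_k(\sigma)\le(2k+1)M\Big\{\Big(\frac\sigma\tau\Big)^{2k}+(2k-1)!!\,\Big(\frac\sigma r\Big)^{2k}\Big\}. \tag{3}$$

*(b) Put $m=\sqrt{\operatorname{tr}\Sigma}+\sqrt{n\|\Sigma\|}$. For every $0<r<d$, part (a) applies with $K_0=m\mathcal B$ and $\tau=\delta_r/(4m)$, and then*

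$$b=\delta_r/4+r\|\Sigma\|^{1/2},\qquad \kappa\le6+16\,r\|\Sigma\|^{1/2}/\delta_r .$$

*If also $\delta_r\ge7\sigma m$ and $r^2\ge(\ell+2)\sigma^2$, the choice $k=\lfloor r^2/(2\sigma^2)\rfloor$ gives*

$$\mathrm{err}_k(\sigma)\le7M\Big(1+\frac{r^2}{\sigma^2}\Big)\exp\Big(-\frac{r^2}{2\sigma^2}\Big). \tag{4}$$

This is proved in Appendix B.1. For fixed $X$ and any $r<d$, the conditions of (4) hold for all small $\sigma$. The next theorem shows that $d$ cannot be replaced by a larger number. For vectors, the coefficients are taken coordinatewise.

**Theorem 3 (Optimality).** *Fix $X$ and a positive definite $\Sigma$, and let $i<\min(n,p)$. Suppose that $X+d\mathcal E$ contains exactly one tie, as it does for Lebesgue almost every $X$. For each of $f=\lambda$, $f=v$ and $f=Z$,*

$$\limsup_{k\to\infty}\Big(\frac{|c_k(f)|}{k!}\Big)^{1/k}=\frac2{d^2}. \tag{5}$$

*Hence the series diverges for every $\sigma>0$. If $k(\sigma)$ increases to infinity in steps of one as $\sigma$ decreases to zero, then*

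$$\limsup_{\sigma\to0}\ 2\sigma^2\log\mathrm{err}_{k(\sigma)}(\sigma)\ge-d^2. \tag{6}$$

Appendix B.2 gives the proof.

*Remark 1.* With $c_j=\mathbb Ef_{2j}(U)$, Theorem 2 holds for any centred Gaussian $U$ satisfying $\operatorname{Cov}(\operatorname{vec}U)\preceq I_n\otimes\Sigma$, and we prove it in this form. This includes sample-specific variances and sums of additive and multiplicative Gaussian errors. It also covers $i=n$ if a zero column is appended to $X$ and $U$, with $\delta$ and $d$ computed for the enlarged matrix.

## 3. Implications

The dimensions enter Theorem 2(b) only through $m$. Suppose that $\delta(X)\ge9\sigma m$, and take $r=\{\delta(X)-7\sigma m\}/\sqrt{2\|\Sigma\|}$. By (1), the conditions of (4) hold for $\ell\le4$, and $\kappa\le6+2\delta(X)/(\sigma m)$. Every first and second moment of $\lambda$, $v$ and $Z$ is then obtained with error at most

$$7M\Big(1+\frac{r^2}{\sigma^2}\Big)\exp\Big[-\frac{\{\delta(X)-7\sigma m\}^2}{4\sigma^2\|\Sigma\|}\Big]. \tag{7}$$

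For $\Sigma=I$, the condition says that the square root of the eigenvalue is separated from those of its neighbours by $9\sigma(1+\sqrt{p/n})$. Variances follow directly: errors $\epsilon_1$ in $\mathbb Ef$ and $\epsilon_2$ in $\mathbb Ef^2$ give an error of at most $\epsilon_2+\epsilon_1(2|\mathbb Ef|+\epsilon_1)$ in $\operatorname{Var}f$.

### 3.1. Loadings

For one loading $M=\kappa$, and for its square $M=\kappa^2$. The coefficients come from the usual perturbation recursion and Gaussian moment identities. We record the first one, with all quantities evaluated at $X$.

Let $S=XX^T$ and $S_1=XU^T+UX^T$, and let $R$ be the pseudoinverse of $s^2I-S$. The first two Taylor terms of $v$ are $RS_1v$ and

$$RUU^Tv+RS_1RS_1v-(v^TS_1v)R^2S_1v-\tfrac12|RS_1v|^2v .$$

For symmetric $T$, we have $\mathbb ES_1TS_1=ST\Sigma+\Sigma TS+\operatorname{tr}(T\Sigma)S+\operatorname{tr}(TS)\Sigma$. Therefore

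$$c_1(v)=\{n-1+\operatorname{tr}(RS)\}R\Sigma v-s^2R^2\Sigma v-\tfrac12\{s^2\operatorname{tr}(R^2\Sigma)+\operatorname{tr}(R^2S)\,v^T\Sigma v\}v .$$

The last term shrinks the mean loading vector even when $\Sigma=I$. It is absent from Hellton & Thoresen (2014), whose eigenvector expansion is taken up to a scaling constant.

### 3.2. Scores

For one score $M=\kappa\{s(X)+\kappa b\}$. Expanding $Z=W^Tv$ in the same way gives

$$c_1(Z)=X^T\{c_1(v)+R\Sigma v+\operatorname{tr}(R\Sigma)v\}.$$

If $\Sigma=I$ and $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $S/n$, this becomes

$$c_1(Z)=\frac1{2n}\sum_{j\ne i}\frac{\lambda_i-3\lambda_j}{(\lambda_i-\lambda_j)^2}\,Z .$$

To order $\sigma^2$, homogeneous error thus multiplies all mean scores of a component by a common factor.

### 3.3. Groups of components

When several components are retained, ties among them should be harmless. Consider the components $i,\dots,i+q-1$, where $i+q\le n$. Redefine

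$$\delta=\min(s_{i-1}-s_i,\ s_{i+q-1}-s_{i+q}),$$

and redefine ties, $d$ and $\delta_r$ accordingly. Let $J=\sum v_jy_j^T$, summed over the group. The loading projector $JJ^T$, the score projector $J^TJ$, the reconstruction $WJ^TJ$ and the explained variance are all polynomials in $(W,J)$.

**Theorem 4 (Groups).** *Under the hypothesis of Theorem 1 with this gap, $J(X+zE)$ extends holomorphically to a neighbourhood of $|z|\le1$, with $\|J\|\le q\kappa$ on the disc. Theorem 2 holds for polynomials $f(W,J)$ of degree $\ell$ in $W$, with $M$ the maximum of $|f|$ over complex arguments satisfying $\|W-X\|\le b$ and $\|J\|\le q\kappa$.*

This is proved together with Theorems 1 and 2.

## 4. Examples – two error structures

For homogeneous error, $\Sigma=I$, and $i<\min(n,p)$, averaging two adjacent singular values shows that $d=\delta(X)/\sqrt2$. The rate in (5) can be seen directly when $p=n=2$. Then $s_1=(|a|+|a'|)/\sqrt2$, where

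$$a=\frac{(W_{11}+W_{22},\,W_{21}-W_{12})}{\sqrt2},\qquad a'=\frac{(W_{11}-W_{22},\,W_{21}+W_{12})}{\sqrt2}$$

are orthonormal coordinates. Evaluating them at $X$, we find $d=\min(|a|,|a'|)$ and, for $k\ge1$,

$$c_k(s_1)=\frac{\{(2k-3)!!\}^2}{2^{k+1/2}\,k!}\big(|a|^{1-2k}+|a'|^{1-2k}\big).$$

Up to a power of $k$, this is of order $k!(2/d^2)^k$.

Next let a single variable be measured with error, so that $\Sigma=e_1e_1^T$, and take $i=1$. Write $W^TW=D+\omega\omega^T$, where $\omega^T$ is the affected row. Suppose that $D$ has eigenvalues $\nu_1>\nu_2\ge\dots\ge\nu_n$, and use its eigenbasis. By interlacing, a tie occurs exactly when

$$\omega_1=0,\qquad \sum_{j>1}\frac{\omega_j^2}{\nu_1-\nu_j}=1 .$$

Hence $d$ is the distance from the true row to this ellipsoid. If the true row is zero, then $d^2=s_1^2-s_2^2$, which can exceed the general lower bound from (1) by an arbitrarily large factor.

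## 5. Discussion

The small-error expansion can be continued to about $d^2/(2\sigma^2)$ terms. Its accuracy is then determined by the smallest real error, in Mahalanobis norm, that makes the component ambiguous. No complex singularities need to be located.

The lower bound has a narrower scope than the upper bound. It concerns the means of a single component, in fixed dimension and for nonsingular $\Sigma$, and we have not proved it for the variances. In growing dimension, (7) requires a gap exceeding a constant multiple of the typical operator norm of the error. It does not reach the detection threshold treated by random matrix theory.

## Appendix A. Proof of Theorem 1

We treat a group of $q$ components throughout, which also proves the first assertion of Theorem 4. The method of enlarging a convex domain across non-characteristic boundary points comes from the theory of linear partial differential equations (Zerner, 1971; Bony & Schapira, 1972). Here Lemma 1 takes the place of the differential equation. It uses the classical gain in Cauchy estimates along complex tangent directions (Rudin, 1980).

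### A.1. Branches and hulls

For complex $W$, put $A(W)=W^TW$, without conjugation. We use the inner product $\langle T,N\rangle=\operatorname{tr}(\bar N^TT)$, and $\mathbb B$ denotes its open unit ball.

A *branch* is a continuous map $P$ such that $P(W)$ is the Riesz projector of $A(W)$ for some part of its spectrum. We call the eigenvalues in that part *selected*. Each $P(W)$ is a polynomial in $A(W)$, and hence symmetric.

By the contour formula, every Riesz projector lies on a local holomorphic branch. Distinct Riesz projectors of one matrix are at distance at least one. Hence two branches on a connected set coincide if they agree at one point.

A branch on a compact convex set extends to a neighbourhood. To see this, take local branches on balls centred in the set. If two such balls intersect, their intersection is convex and meets the segment between their centres, so the local branches agree there.

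An invariant set $K$ contains $0$ and is closed under right multiplication by real contractions, since these are convex combinations of orthogonal matrices. Define its *hull*

$$K^*=\{T\in\mathbb C^{p\times n}:\ TH\in KH\text{ for all }H\in\mathbb C^{n\times n}\text{ with }H^TH=0\}.$$

The hull is closed and convex, contains $K$, and satisfies $K^*+L^*\subset(K+L)^*$. It has three further properties.

(H1) *$zK^*\subset K^*$ for $|z|\le1$.* If $H^TH=0$, the real and imaginary parts of an orthonormal basis of its range are mutually orthogonal and of equal length. So for every $\theta$ there is a real rotation $O$ with $OH=e^{\mathrm i\theta}H$. Convexity handles $|z|<1$.

(H2) *$\mathcal B^*$ contains every complex $T$ with $\|T\|\le1/2$.* Apply (H1) and convexity to the real and imaginary parts of $T$.

(H3) *If $T\in K^*$, then $\|T\|\le2\max_K\|E\|$, and the same holds for any block of rows.* For orthonormal real $x,x'$, the vectors $T(x\pm\mathrm ix')$ lie in $K(x\pm\mathrm ix')$. Thus $|Tx|\le\sqrt2\max_K\|E\|$, and splitting a complex vector into real and imaginary parts gives the claim.

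### A.2. Continuation to the hull

**Lemma 1.** *Consider a closed ball of injective complex matrices and a boundary point $W_0$ with outer unit normal $N$. Suppose that a branch $P$ on the ball minus $W_0$ does not extend to a branch on the whole ball. Then $\bar N=W_0H$ for some $H$ with $H^T=H$ and $H^2=0$.*

*Proof.* We first show that $P$ is unbounded. Suppose it is bounded. Put $W_t=W_0-tN$, $A_t=A(W_t)$, $P_t=P(W_t)$ and $A'[D]=D^TW_0+W_0^TD$. Along a sequence $t\downarrow0$, the matrices $P_t$ converge to a symmetric projector $P_0$ commuting with $A_0$.

If $P_0$ were a Riesz projector, its local branch would agree with $P_t$ for small $t$ in the sequence, and would extend $P$. So $A_0$ has eigenvectors $u\in\operatorname{ran}P_0$ and $x\in\ker P_0$ with the same eigenvalue. For every matrix $T$, the commutators satisfy

$$x^T[A_0,T]u=0,\qquad x^T[T,P_0]u=x^TTu .$$

Since $[A_t,P_t]=0$, we have $x^T[(A_t-A_0)/t,P_t]u=0$. In the limit, $x^TA'[N]u=0$.

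If $D$ has unit norm and $\langle D,N\rangle=0$, the ball contains the disc $W_t+\zeta D$, $|\zeta|\le c\sqrt t$. Thus $\partial_DP(W_t)=O(t^{-1/2})$. Differentiating $[A,P]=0$ gives

$$0=x^T[\partial_DA(W_t),P_t]u+x^T[A_t-A_0,\partial_DP(W_t)]u .$$

The second term is $O(\sqrt t)$, so $x^TA'[D]u=0$. By linearity this holds for every $D$, which means $W_0(ux^T+xu^T)=0$. This is impossible, because $W_0$ is injective and $x,u$ are independent.

The holomorphic function $g=\operatorname{tr}(AP)$ has gradient $2WP$, which is therefore unbounded. Let $W_c$ and $\varepsilon$ be the centre and radius of the ball. For $\rho<\varepsilon$, let $\Gamma(\rho)$ be the maximum of $\|2WP\|_F$ on the concentric ball of radius $\rho$. By the maximum principle, it is attained at a point $W_c+\rho N_\rho$ with $\|N_\rho\|_F=1$. As $\rho\uparrow\varepsilon$, we have $\Gamma(\rho)\to\infty$. Also $N_\rho\to N$, since $P$ is bounded away from $W_0$.

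For a unit matrix $D$ orthogonal to $N_\rho$ and $0<t<\rho$, Cauchy's estimate gives

$$|\partial_D\partial_{N_\rho}g(W_c+tN_\rho)|\le\Gamma(\rho)/\sqrt{\rho^2-t^2}.$$

Integrating over $\rho_0<t<\rho$, we obtain

$$|\partial_Dg(W_c+\rho N_\rho)|\le\Gamma(\rho_0)+\Gamma(\rho)\arccos(\rho_0/\rho).$$

Divide by $\Gamma(\rho)$, let $\rho\uparrow\varepsilon$, and then let $\rho_0\uparrow\varepsilon$. It follows that, along a subsequence of the maximizers, $WP/\|WP\|_F$ converges to a unimodular multiple of $\bar N$.

By injectivity, $P/\|WP\|_F$ is bounded, so it converges along a further subsequence. The limit is symmetric, and its square is $\lim P/\|WP\|_F^2=0$. Absorbing the unimodular factor gives $H$. ∎

**Lemma 2.** *If $K$ is invariant and $X+K$ contains no tie, the projector $\sum y_jy_j^T$ of the group extends from $X+K$ to a branch on a neighbourhood of $X+K^*$.*

*Proof.* Append the rows of $I_n$ to $X$, and zero rows to the elements of $K$. This adds $I_n$ to $A$ and changes neither projectors nor ties. In the enlarged space, let $L$ be $1+\eta$ times the sum of $K$ and the real Frobenius ball of radius $\eta$. For small $\eta>0$, the set $X+L$ contains no tie. By (H3) applied to the appended rows, we may also assume that every matrix within distance $\eta$ of $X+L^*$ is injective.

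Choose $0<\varepsilon<\eta$ so that the branch on $X+L$ extends to $X+L+2\varepsilon\mathbb B$. For $0\le t\le1$, set

$$C_t=\operatorname{conv}(L\cup tL^*),\qquad \Omega_t=X+C_t+\varepsilon\mathbb B .$$

Let $t_*>0$ be the supremum of the $t$ for which the branch extends to $\Omega_t$. It then exists on $\Omega_{t_*}=\bigcup_{t<t_*}\Omega_t$.

Suppose that $t_*<1$. If the branch extended across every boundary point, it would extend to a neighbourhood of the closure, and so to a larger $\Omega_t$. Hence it fails to extend across some point

$$W_0=X+T+\varepsilon N,$$

where $\|N\|_F=1$ and $T$ maximizes $\operatorname{Re}\langle\cdot,N\rangle$ over $C_{t_*}$. Apply Lemma 1 to the ball with centre $X+T+\varepsilon N/2$ and radius $\varepsilon/2$. Its hypothesis holds, since a local branch extending $P$ on this ball would agree with $P$ on $\Omega_{t_*}$ near $W_0$.

We obtain $\langle T',N\rangle=\operatorname{tr}(W_0^TT'H)$ for all $T'$, with $H^TH=0$. By the definition of the hull, $\operatorname{Re}\langle\cdot,N\rangle$ has the same maximum $h$ on $L^*$ as on $L$. By (H2), $h>0$. Its maximum on $t_*L^*$ is therefore $t_*h<h$, which forces $T\in L$. But then $W_0\in X+L+2\varepsilon\mathbb B$, where the branch already exists. This is a contradiction.

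Thus $t_*=1$. Since $K^*\subset C_t$ for $t=1/(1+\eta)$, the lemma follows. ∎

### A.3. Adding an empty sample

Loadings and scores involve square roots of eigenvalues, so we must keep the selected eigenvalues away from zero. We do this by adding a zero column. Define

$$K^+=\{F\in\mathbb R^{p\times(n+1)}:FC\in K\text{ for all real }(n+1)\times n\text{ contractions }C\}.$$

This set is invariant, contains $[E,0]$ for $E\in K$, and satisfies $K^++L^+\subset(K+L)^+$. Write $\mu_j$ for the $j$th largest eigenvalue of $A(W)$ when $W$ is real.

**Lemma 3.** *Let $K$ be invariant and $1\le j<n$. If $\mu_j>\mu_{j+1}$ throughout $X+K$, the same holds throughout $[X,0]+K^+$.*

*Proof.* Choose $L=K+\varepsilon\mathcal B$ for which the hypothesis still holds. Then $L^+$ is the unit ball of a norm $\|\cdot\|_+$ and contains $K^+$ in its interior. This norm does not increase under right multiplication by contractions.

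Suppose that the conclusion fails. Let $F$ minimize $\|F\|_++\theta\|F\|_F$ subject to $\mu_j=\mu_{j+1}$ at $W=[X,0]+F$. For small $\theta>0$, we have $F\in L^+$. The common eigenvalue $\mu$ is positive, since otherwise deleting the last column would contradict the hypothesis.

Let $e$ be the last coordinate vector. For a contradiction, it suffices to find $F'\in L^+$ with $F'e=0$ and $\mu_j=\mu_{j+1}$ at $[X,0]+F'$. We may assume that $Fe\ne0$.

*Step 1.* Let $Y$ be the $\mu$-eigenspace of $A=A(W)$, with orthogonal projector $\Pi$. We claim that $F=F\Pi$. Otherwise, replacing $F$ by $F-tF(I-\Pi)$ lowers the objective by at least $ct$, for some $c>0$ and all small $t$. This leaves $\Pi A\Pi$ unchanged, so the eigenvalues equal to $\mu$ move by $O(t^2)$. As $\mu>0$, averaging the $j$th and $(j+1)$th singular values restores their equality at cost $O(t^2)$. This contradicts minimality.

*Step 2.* Put $w=\Pi e/|\Pi e|$ and $Y_1=Y\cap e^\perp=Y\cap w^\perp$, and let $\Pi_1$ project onto $Y_1$. With $h=Fw\ne0$,

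$$F=F\Pi_1+hw^T,\qquad We=(w^Te)h .$$

Define

$$\omega=W^Th/|h|,\qquad D=W^T(I-hh^T/|h|^2)W,\qquad \beta=\omega-|h|w .$$

Then $A=D+\omega\omega^T$, $D\succeq0$ and $De=0$. The vector $\omega$ is proportional to $Ae$, hence orthogonal to $Y_1$. So $D=\mu I$ on $Y_1$, and $\beta$ is orthogonal to both $Y_1$ and $e$.

Take any $\omega'$ orthogonal to $Y_1$ and $e$ with $|\omega'-\beta|\le|\omega-\beta|=|h|$. Set

$$w'=(\omega'-\beta)/|h|,\qquad F'=F(\Pi_1+ww'^T).$$

The matrix in parentheses is a contraction, so $F'\in L^+$. Moreover, $F'e=0$ and $A([X,0]+F')=D+\omega'\omega'^T$. It remains to choose $\omega'$ so that the $j$th and $(j+1)$th eigenvalues of this matrix agree.

*Step 3.* By interlacing, the $j$th eigenvalue of $D$ is $\mu$. Let $\nu\le\mu$ be the smallest eigenvalue of $D$ on $e^\perp$, with unit eigenvector $x$.

Suppose that $\nu<\mu$, so that $x\perp Y_1$. Obtain $\omega'$ from $\omega$ by replacing its coordinates $(\omega_x,\omega_e)$ along $x$ and $e$ by $(\omega'_x,0)$, where

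$$\omega_x'^2=\omega_x^2+\frac{\mu-\nu}{\mu}\,\omega_e^2,\qquad \omega'_x\beta_x\ge0 .$$

Then $|\omega'-\beta|\le|\omega-\beta|$, because $\omega_x^2\le\omega_x'^2\le\omega_x^2+\omega_e^2$. On the plane spanned by $x$ and $e$, the matrix $\mu I-D$ is positive definite, and the two coordinate pairs have the same length in the metric of its inverse. Hence there is an invertible $T$, acting only on this plane, with $T\omega=\omega'$ and $T(D-\mu I)T^T=D-\mu I$. It follows that

$$D+\omega'\omega'^T-\mu I=T(A-\mu I)T^T .$$

By Sylvester's law of inertia, the $j$th and $(j+1)$th eigenvalues still equal $\mu$.

Suppose instead that $\nu=\mu$. Then $Y_0=\ker(D-\mu I)\subset e^\perp$ has dimension at least $n-j+1$. We have $(D-\mu I)w=-(\omega^Tw)\omega$, and the left side has a nonzero $e$-coordinate. Thus $\omega\perp Y_0$, so $Y_0\subset Y_1$. Take $\omega'=\beta$. On $e^\perp$ we have $D+\beta\beta^T\succeq\mu I$, with equality on $Y_0$. The eigenvalues numbered $j,\dots,n$ therefore all equal $\mu$. ∎

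### A.4. Completion of the proof

Let $0<\eta<\gamma/2$ and $L=K+\eta\mathcal B$. By Weyl's inequality, $X+L$ contains no tie. By Lemma 3, applied at each end of the group, neither does $[X,0]+L^+$. Lemma 2 gives a branch $P^+$ near $[X,0]+(L^+)^*$. Put

$$\mathcal D=\operatorname{conv}\{zE+T:\ E\in K,\ |z|\le1,\ T\in\mathbb C^{p\times n},\ \|T\|\le\eta/2\}.$$

By (H1), (H2) and the inclusions for sums, $[\mathcal D,0]\subset(L^+)^*$.

For $W\in X+\mathcal D$, we have $A([W,0])=\operatorname{diag}(A(W),0)$. So $P^+$ is block diagonal, and its last entry is $0$ or $1$. This entry is continuous and vanishes at $X$, so it vanishes throughout. Therefore $P^+=\operatorname{diag}(P,0)$, where $P$ is a branch for which zero is never selected.

For $c>0$, repeat the argument with the rows of $\sqrt c\,I_n$ appended to $X$ and zero rows appended to the perturbations. This adds $cI$ to $A$ and, by uniqueness, gives the same branch $P$. Hence no selected eigenvalue lies in $(-\infty,0]$.

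Using principal square roots on the selected spectrum, the functions

$$g=\operatorname{tr}(A^{1/2}P),\qquad J=WA^{-1/2}P$$

are holomorphic near $X+\mathcal D$, and $\partial_Dg=\operatorname{tr}(D^TJ)$. Each selected square root is an eigenvalue of $\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$. Taking a Rayleigh quotient bounds its imaginary part by $\|\operatorname{Im}W\|$.

For $E\in K$, $|z|\le1$ and $\|D\|=1$, it follows that $|\operatorname{Im}g|\le q(b+\eta/2)$ on the disc $X+zE+\zeta D$, $|\zeta|\le\eta/2$. A holomorphic function $\phi$ on a disc of radius $\rho$ satisfies $|\phi'(0)|\le2\max|\operatorname{Im}\phi|/\rho$. Thus

$$\|J(X+zE)\|\le q(2+4b/\eta),$$

and letting $\eta\uparrow\gamma/2$ gives $\|J\|\le q\kappa$.

When $q=1$, we have $P=yy^T$ with $y^Ty=1$, and $y$ has a holomorphic determination on a convex neighbourhood of $X+\mathcal D$. Put $s=g$ and $v=Wy/s$. Then $v^Tv=1$ and $J=vy^T$. Since $|v|,|y|\ge1$ and $|v||y|\le\kappa$, both norms are at most $\kappa$. Finally, $|ds/dz|=|v^TEy|\le\kappa b$, which proves (2). ∎

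## Appendix B. Proofs of Theorems 2 and 3

### B.1. Proof of Theorem 2

For real $E$, let $\nu(E)=\inf\{t>0:E\in tK\}$. We claim that

$$\Big|f(X+E)-\sum_{j<2k}f_j(E)\Big|\le(2k+1)M\nu(E)^{2k}. \tag{8}$$

We may assume that $0<\nu<\infty$. By Theorem 1, $f(X+zE)$ is holomorphic and bounded by $M$ on $|z|\le1/\nu$. Hence $|f_j(E)|\le M\nu^j$.

If $\nu\le1$, then (8) follows from the maximum principle applied to

$$z^{-2k}\Big\{f(X+zE)-\sum_{j<2k}f_j(E)z^j\Big\}.$$

If $\nu>1$, the real singular vectors have unit length, and $|s(X+E)-s(X)|\le\nu b$. A polynomial of degree $\ell$ bounded by $M$ on a disc is bounded by $M\nu^\ell$ on the concentric disc $\nu$ times as large. So each of the $2k+1$ terms on the left of (8) is at most $M\nu^{2k}$ in absolute value. For groups the argument is the same, using $\|J\|\le1$ at real matrices and the degree in $W$.

Under the assumption of Remark 1, we can write $U=\Lambda G$, where $G$ is a standard Gaussian matrix and the linear map $\Lambda$ sends the Frobenius unit ball into $\mathcal E$. Let $T$ be the Frobenius distance from $G$ to $\Lambda^{-1}K_0$, a set of probability at least $1/2$. The Gaussian isoperimetric inequality (Borell, 1975) gives

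$$\mathbb P(T>t)\le\mathbb P\{\mathcal N(0,1)>t\},\qquad t\ge0,$$

so $\mathbb ET^{2k}\le(2k-1)!!$. Since $U\in K_0+T\mathcal E$, we have $\nu(U)\le\max(1/\tau,T/r)$. Now take expectations in (8) with $E=\sigma U$. The odd terms vanish by symmetry, and (3) follows.

For (b), the Chevet–Gordon inequality (Gordon, 1985) gives $\mathbb E\|\Sigma^{1/2}G\|\le m$. By Jensen's inequality, $\mathbb E\|U\|\le m$ also for a smaller covariance. The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994), so $\mathbb P(U\in m\mathcal B)\ge1/2$.

For $K=(\delta_r/4)\mathcal B+r\mathcal E$, Weyl's inequality gives $\gamma\ge\delta_r/2$, and hence the stated bound on $\kappa$. Under the conditions of (4), we have $k\ge\max(1,\ell/2)$ and

$$(\sigma/\tau)^{2k}\le(4/7)^{2k}\le e^{-k},\qquad (2k-1)!!\,(\sigma/r)^{2k}\le\sqrt2\Big(\frac{2k\sigma^2}{er^2}\Big)^k\le\sqrt2\,e^{-k}.$$

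Since $k>r^2/(2\sigma^2)-1$ and $e(1+\sqrt2)<7$, we obtain (4). This also completes the proof of Theorem 4. ∎

### B.2. Proof of Theorem 3

Use the coordinates $x=\Sigma^{-1/2}W\in\mathbb R^N$, where $N=np$, and let $x_0$ correspond to $X$. The Mahalanobis distance becomes Euclidean. The distance to the closed null set of ties is Lipschitz, hence differentiable almost everywhere, and the nearest tie is unique at each point of differentiability. This proves the assertion about almost every $X$.

Let $x_*$, corresponding to $W_*$, be the unique nearest tie. Let $B$ be the open ball with centre $x_0$ and radius $d$.

*Step 1: the tie is double and positive.* Say $s_j=s_{j+1}$ at $W_*$, with $j\in\{i-1,i\}$. The ellipsoid $X+d\mathcal E$ contains a Frobenius ball tangent to it at $W_*$, with some centre $X'$. By Mirsky's inequality, a matrix with $s_j=s_{j+1}$ nearest to $X'$ is obtained by averaging the two distinct values $s_j(X')$ and $s_{j+1}(X')$. This matrix lies in the small ball, so it equals $W_*$. The tied value is therefore positive and has multiplicity exactly two.

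*Step 2: local coordinates.* Near $x_*$, choose an analytic orthonormal basis $u_1,u_2$ of the corresponding two-dimensional spectral subspace of $A(W)$. Put $w=u_1+\mathrm iu_2$ and

$$\zeta=w^TAw=\zeta_1+\mathrm i\zeta_2=\rho e^{\mathrm i\varphi}.$$

The two eigenvalues are $\alpha\pm\rho/2$, where $\alpha>0$ is analytic. Their eigenvectors are

$$u_1\cos(\varphi/2)+u_2\sin(\varphi/2),\qquad u_2\cos(\varphi/2)-u_1\sin(\varphi/2).$$

At a zero of $\zeta$ we have $Aw=\alpha w$, and $w^Tw=0$ holds identically. So the gradient there is $\nabla_x\zeta=2\Sigma^{1/2}Www^T$. It is nonzero, and the squares of its entries sum to zero. Hence $\nabla\zeta_1$ and $\nabla\zeta_2$ are orthogonal and have equal positive length on the tie manifold $\{\zeta=0\}$. Complete $(\zeta_1,\zeta_2)$ to analytic coordinates $(\zeta_1,\zeta_2,\xi)$ centred at $x_*$, and denote the common squared length by $a(\xi)$.

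The vector $x_0-x_*$ is normal to the tie manifold. Rotate $u_1,u_2$ by a constant angle so that the derivative of $\zeta$ at $x_*$ in this direction is positive. For $x\in B$ near $x_*$, let $x'$ be its nearest point on the manifold. Since $|x'-x_0|\ge d>|x-x_0|$, we have $(x-x')\cdot(x_0-x')>0$. The differential of $\zeta$ is conformal on each normal plane, so $\liminf\cos\varphi\ge0$ as $x\to x_*$ within $B$. We may therefore take $|\varphi|<2\pi/3$ on $B$ near $x_*$.

*Step 3: high derivatives have one sign.* Let $\mathcal S^t$ be the class of functions, smooth for small $\rho>0$, small $\xi$ and $|\varphi|<2\pi/3$, whose derivatives of order $l$ in $\zeta$ and any order in $\xi$ are $O(\rho^{t-l})$. Let $\Delta$ be the Laplacian in $x$. By Step 2, the operator

$$\Delta-a(\xi)(\partial_{\zeta_1}^2+\partial_{\zeta_2}^2)$$

maps $\mathcal S^t$ into $\mathcal S^{t-1}$. Indeed, each of its terms either contains at most one $\zeta$-derivative or has a coefficient vanishing at $\zeta=0$. By induction,

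$$\Delta^k\rho=a^k\prod_{l<k}(1-2l)^2\,\rho^{1-2k}+O(\rho^{2-2k}). \tag{9}$$

For the eigenvalue, set $F=\lambda=(\alpha\pm\rho/2)/n$.

For the scores $sy$ or the loadings $Wy/s$, Step 2 gives a representation

$$g_1(\xi)\cos(\varphi/2)+g_2(\xi)\sin(\varphi/2)$$

modulo $\mathcal S^1$, where $g_1(0)$ and $g_2(0)$ are nonzero and orthogonal. In these two cases, let $F$ be the inner product of the vector with $g_1(0)$. Modulo $\mathcal S^1$, we then have $F=h$, where

$$h=h_1(\xi)\cos(\varphi/2)+h_2(\xi)\sin(\varphi/2),\qquad h_1(0)>0,\quad h_2(0)=0 .$$

Since $\cos(\varphi/2)>1/2$, the function $h$ is bounded below by a positive constant near $x_*$. The same induction gives

$$\Delta^kF=a^k\prod_{l<k}\big(4l^2-\tfrac14\big)\,h\,\rho^{-2k}+O(\rho^{1-2k}). \tag{10}$$

By (9) and (10), in all three cases and for each $k\ge1$, the function $\Delta^kF$ has constant sign on $B$ near $x_*$ and satisfies $|\Delta^kF|\ge c\rho^{1-2k}$ there. It is bounded on the rest of $B$, because the closure of $B$ contains no other tie.

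*Step 4: spherical means.* Let $\Phi(t)$ be the mean of $F$ over the sphere $|x-x_0|=t$. For $t<d$, Theorem 1 permits termwise integration of the Taylor series, and polar coordinates give

$$\Phi(t)=\sum_{k\ge0}\frac{c_k(F)}{N(N+2)\cdots(N+2k-2)}\,t^{2k}. \tag{11}$$

The same holds for every coordinate of $f$. The $k$th root of the denominator is asymptotic to $2(k!)^{1/k}$, so the limit superior in (5) is at most $2/d^2$.

If it were smaller, (11) would converge beyond $t=d$. Then

$$\Big(\partial_t^2+\frac{N-1}t\,\partial_t\Big)^k\Phi(t)$$

would remain bounded as $t\uparrow d$. By Darboux's identity, this expression is the spherical mean of $\Delta^kF$. At $t=d-\varepsilon$, a fraction at least $c\varepsilon^{N-1}$ of the sphere lies within $2\varepsilon$ of $x_*$, and there $\rho\le C\varepsilon$. By Step 3, the mean has absolute value at least $c'\varepsilon^{N-2k}-C'$. This is unbounded when $2k>N$, which proves (5).

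*Step 5: truncation.* Fix $r>d$. By (5), $|c_k(f)|\ge k!(2/r^2)^k$ for infinitely many $k$. For each large such $k$, let $\sigma_k$ be the point where the rule changes from $k$ to $k+1$ terms, so that $\sigma_k\to0$. At $\sigma_k$ the truncated sum jumps by

$$|c_k(f)|\,\sigma_k^{2k}\ge k!\,(2\sigma_k^2/r^2)^k\ge\exp\{-r^2/(2\sigma_k^2)\}.$$

The mean $\mathbb Ef(X+\sigma U)$ is continuous in $\sigma>0$, being the integral of a function of polynomial growth against a Gaussian density. So the error is at least a third of this jump at points arbitrarily close to $\sigma_k$. Letting $r\downarrow d$ proves (6). ∎
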